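# How Fast Can Phase-Controlled Delta Memory Grow? Growth Laws and Undecidable Stability for SFDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidirect Fourier Delta Attention (SFDA) adds complex phases to the decay gate of Kimi Delta Attention (KDA). Its stability guarantee allows the state norm to grow linearly in the sequence length $T$. We study how far this guarantee can be improved for one head over a finite vocabulary. Without phases the state is always bounded. With phases the worst-case norm is nondecreasing, subadditive and $o(\sqrt T)$. Our main result is a converse: every positive nondecreasing subadditive function that is $O(T^{1/2-\varepsilon})$ is the worst-case state norm of some tied SFDA head, up to constant factors and at every length. In particular, the possible power laws are exactly $T^a$ with $0\le a<1/2$. We also show that deciding whether a given head has bounded state is $\Sigma^0_2$-complete. Both results follow from a simulation theorem that compiles polynomial register programs into heads with one rank-one update per token and no restriction on the input.

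## 1 Introduction

A recurrent memory that must keep information indefinitely cannot rely on decay to keep its state small. The delta rule offers a different safeguard, because each write first erases what was stored under its key. Zhang (2026) combines this rule with phases:

$$
S_t=(I-\beta_tk_tk_t^*)\Lambda_tS_{t-1}+\beta_tk_tv_t^*,
\qquad
\Lambda_t=\operatorname{diag}(\alpha_t\odot e^{i\theta_t}).
\tag{1}
$$

The case $\theta_t=0$ is KDA (Kimi Team, 2025). Proposition 6.3 of Zhang (2026) bounds $\|S_T\|_F$ by a constant under strict decay, and by $O(T)$ otherwise. The second case is the one used by that paper's exact counters and registers. Neither bound depends on the phases, which raises a question:

> What is the true worst-case growth of tied delta memory, and do phases change it?

Phases change it greatly. Over a finite vocabulary, KDA is always bounded, essentially by a theorem of Meshulam (1996). An example of Protasov and Jungers (2015), sharpened by Varney and Morris (2022), can be read as an SFDA head with growth $T^{1/3}$. We show that the growth of an SFDA head can be prescribed almost arbitrarily.

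The difficulty is the rigidity of (1). Constructions for general matrices can use an automaton that sends unwanted products to zero. Here the phases commute, each token has only one key, and tokens may arrive in any order.

**Contributions.**

1. We characterize, up to constants, all growth functions of tied SFDA that are $O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$ (Theorem 5.1).
2. We show that boundedness of a tied SFDA head is $\Sigma^0_2$-complete, even when each token is a diagonal unitary followed by an orthogonal projection onto an affine hyperplane (Theorem 6.1).
3. We derive both results from a simulation theorem in which commuting phases enforce the order of the tokens (Theorem 4.2).
4. We improve the $O(T)$ bound to $o(\sqrt T)$, which is optimal, and to $O(T^{1/2-\varepsilon})$ for almost all phases (Section 3).

## 2 Background

### 2.1 Heads over a finite vocabulary

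A *head* consists of a finite vocabulary $\Sigma$ and, for each token $\sigma\in\Sigma$, parameters

$$
\alpha_\sigma\in[0,1]^d,\quad \theta_\sigma\in\mathbb R^d,\quad \beta_\sigma\in[0,1],\quad k_\sigma\in\mathbb C^d\text{ with }\|k_\sigma\|\le1,\quad v_\sigma\in\mathbb C^{d_v}.
$$

By (1), a word $w$ acts as an affine map $F_w(S)=A_wS+S_w$ with $\|A_w\|\le1$. The *growth function* of the head is

$$
g(T)=\max_{|w|\le T}\|S_w\|_F .
$$

It is nondecreasing. It is also subadditive on the integers, because $S_{ww'}=A_{w'}S_w+S_{w'}$.

The columns of $S$ evolve independently, so we take $d_v=1$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the head and on the data used to build it. They never depend on the word or its length.

### 2.2 Relation to earlier growth results

**Table 1.** Growth over a finite vocabulary. Section 7 gives details.

| Transition family | Growth attained at every length | Boundedness |
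|---|---|---|
| Unrestricted matrices (known) | every $T^a$ with $a\ge0$ | undecidable |
| KDA (essentially known) | bounded only | always holds |
| Tied SFDA (implicit in earlier work) | bounded, $T^{1/3}$ | can fail |
| Tied SFDA (this paper) | every nondecreasing subadditive $O(T^{1/2-\varepsilon})$ | $\Sigma_2^0$-complete |

## 3 Upper Bounds for Tied SFDA

Let $V=\max_\sigma|v_\sigma|$. The next two statements set the range in which examples can exist. They are proved in Appendix A.

**Theorem 3.1 (Stability).**

1. Every head satisfies $g(T)\le V\sqrt T$ and $g(T)=o(\sqrt T)$.
2. Fix all parameters except the phases. For almost every choice of phases, $g(T)=O(T^{1/2-\varepsilon})$ for some $\varepsilon>0$.
3. If all phases are rational multiples of $\pi$, then $g$ is bounded. This includes KDA.

**Proposition 3.2 (No better universal rate).** For every positive sequence $\omega(T)\to0$, some head of width two with two tokens has $g(T)>\omega(T)\sqrt T$ for infinitely many $T$.

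## 4 Main Simulation Theorem

**Definition 4.1 (Programs and runs).** A *program* with $r$ registers consists of an angle $\theta$ and four nonzero real polynomials

$$
P_{\rm in}(x),\quad P_{\rm step}(x,x'),\quad P_{\rm out}(x),\quad P_{\rm gain}(x),\qquad x,x'\in\mathbb R^r.
$$

For $n\in\mathbb Z^r$, put $X(n)=(\cos^2(n^{(j)}\theta/2))_{j\le r}\in[0,1]^r$. A *run* is any sequence $n_0,\dots,n_m\in\mathbb Z^r$ with $m\ge0$. Its register values are $x_i=X(n_i)$. Its *defects* are

$$
\delta_0=|P_{\rm in}(x_0)|,\quad
\delta_i=|P_{\rm step}(x_{i-1},x_i)|\ \ (1\le i\le m),\quad
\delta_{\rm out}=|P_{\rm out}(x_m)|,\quad
\delta_{\rm gain}=|P_{\rm gain}(x_m)|.
$$

Its *gain* is $\gamma=2^{-m}\delta_{\rm gain}$. Its lower and upper *loss* and *time* are

$$
\ell_-=\delta_{\rm out}^2+\delta_{\rm gain}^2+\frac{\max_{0\le i\le m}\delta_i^2}{m+1},
\qquad
\ell_+=\Big(\delta_{\rm out}+\delta_{\rm gain}+\sum_{i=0}^m\delta_i\Big)^2,
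$$

$$
\tau_-=1+\|n_m\|_1,
\qquad
\tau_+=\sum_{i=0}^m(1+\|n_i\|_1).
$$

Informally, executing a run adds $\gamma$ to a stored amplitude, leaks a fraction $\ell$ of that amplitude, and takes $\tau$ tokens.

**Theorem 4.2 (Programs compile to heads).** For every program there are a constant $C\ge1$ and a head with $\alpha_\sigma=\mathbf 1$, $\beta_\sigma=\|k_\sigma\|=1$ and $g(1)>0$ such that:

- **(a)** If $H,T\ge1$ and every run satisfies $\gamma\le H(\ell_-+\tau_-/T)$, then $g(T)\le CH$.
- **(b)** For every run and every integer $N\ge1$ with $N\ell_+\le1/C$, we have $g(CN\tau_+)\ge N\gamma/C$.

The width and vocabulary size depend only on $r$ and the degrees of the polynomials. If the coefficients and $e^{i\theta}$ are algebraic, then a head with algebraic $\Lambda_\sigma,k_\sigma,v_\sigma$ can be computed from the program.

We first build a system whose updates must follow a control graph, and then remove that restriction. Both steps use the following estimate.

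**Lemma 4.3 (Loss along a product).** Let $y,\kappa_1,\dots,\kappa_J$ be unit vectors and let $\beta_j\in[1/2,1]$. Put $y_0=y$ and $y_j=(I-\beta_j\kappa_j\kappa_j^*)y_{j-1}$. Then

$$
1-\|y_J\|^2\ge\frac{3}{4j}|\kappa_j^*y|^2\quad(1\le j\le J),
\qquad
|1-y^*y_J|\le\Big(\sum_j|\kappa_j^*y|\Big)^2 .
$$

*Proof.* Let $s_i=|\kappa_i^*y_{i-1}|$. Step $i$ moves the vector by at most $s_i$. It lowers the squared norm by $\beta_i(2-\beta_i)s_i^2\ge\frac34s_i^2$. Since $|\kappa_j^*y|\le s_1+\dots+s_j$, Cauchy–Schwarz gives the first bound.

Let $t_j=|\kappa_j^*y|$. The identity

$$
y_j-y=(I-\beta_j\kappa_j\kappa_j^*)(y_{j-1}-y)-\beta_j\kappa_j\kappa_j^*y
$$

gives $\|y_j-y\|\le t_1+\dots+t_j$. Hence $|y^*(y_j-y_{j-1})|\le t_js_j\le t_j(t_1+\dots+t_j)$. Summing over $j$ gives the second bound. ∎

### 4.1 A system with a control graph

Let $D$ bound the degrees of the four polynomials. Let $\mathcal H$ be the complex coordinate space with orthonormal basis $e_\bullet$, $f$ and $e_\nu$, where $\nu\in\{-D,\dots,D\}^{2r}$.

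We view $\mathbf n\in\mathbb Z^{2r}$ as two *banks* of $r$ counters, numbered $0$ and $1$. The diagonal unitary $U(\mathbf n)$ fixes $e_\bullet$ and $f$, and multiplies $e_\nu$ by $e^{i\theta\nu\cdot\mathbf n}$. Let $y$ be the normalization of $e_\bullet+\mu\sum_\nu e_\nu$. The small constant $\mu>0$ is chosen in Lemma 4.5.

The edges of the control graph carry three kinds of map:

- A *rotation* is $U(\mathbf n)$, where $\mathbf n$ is plus or minus a standard basis vector. It changes one counter by $\pm1$.
- A *filter* is $I-\frac12\kappa\kappa^*$, for a unit key $\kappa\perp e_\bullet$.
- The *reset* is $x\mapsto yy^*x+f$.

Let $P$ be one of the four polynomials, evaluated on the register values of specified banks. Expanding the cosines writes it as $\sum_\nu\widehat P_\nu e^{i\theta\nu\cdot\mathbf n}$. Let $\kappa_P$ be the normalization of $\sum_\nu\overline{\widehat P_\nu}e_\nu$. For $P_{\rm gain}$ only, add $f$ before normalizing. Then $\kappa_P^*U(\mathbf n)y$ is a fixed positive multiple of the value of $P$. A *test of $P$* is a path of two filters, with keys $f$ and $\kappa_P$ in that order.

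Apart from vertices interior to the paths listed below, the graph has four vertices $\mathsf s,\mathsf b_0,\mathsf b_1,\mathsf e$.

| Location | Edges |
|---|---|
| loops at $\mathsf s$ | rotations of bank $0$ |
| $\mathsf s\to\mathsf b_0$ | test of $P_{\rm in}$ on bank $0$ |
| loops at $\mathsf b_j$ | rotations of bank $1-j$ |
| $\mathsf b_j\to\mathsf b_{1-j}$ | test of $P_{\rm step}$ on banks $(j,1-j)$ |
| $\mathsf b_j\to\mathsf e$ | test of $P_{\rm out}$, then test of $P_{\rm gain}$, on bank $j$ |
| loops at $\mathsf e$ | rotations of both banks |
| $\mathsf e\to\mathsf s$ | the reset |

A *tour* is a walk from $\mathsf s$ to $\mathsf e$ that avoids the reset. Let $A$ be its linear map. The tour followed by the reset sends

$$
Ry+f\ \longmapsto\ (aR+b)y+f,\qquad a=y^*Ay,\quad b=y^*Af.
\tag{2}
$$

**Lemma 4.4 (Tours execute runs).** Each tour determines a run such that $|b|\asymp\gamma$ and $1-|a|\gtrsim\ell_-$, and the tour has at least $\tau_-$ edges. Conversely, every run is determined by some tour with $O(\tau_+)$ edges and $|1-a|\lesssim\ell_+$.

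*Proof.* Choose the initial counter values so that all counters are zero at the *end* of the tour. Let $n_0$ be the value of bank $0$ at the test of $P_{\rm in}$. Let $n_i$ be the value of the bank used as the second argument in the $i$-th test of $P_{\rm step}$. This defines the run. Returning $n_m$ to zero takes at least $\|n_m\|_1$ rotations, so the tour has at least $\tau_-$ edges.

The tour has $J=2m+6$ filters. Let $\mathbf t$ be its total increment. Moving the rotations to the right gives

$$
A=Q_J\cdots Q_1U(\mathbf t),\qquad Q_j=I-\tfrac12\kappa_j\kappa_j^* .
$$

Here $\kappa_j=U(\mathbf n)^*\kappa$, where $\kappa$ is the key of filter $j$ and $\mathbf n$ is the counter vector at that filter. For odd $j$ we have $\kappa_j=f\perp y$. For even $j$, the number $|\kappa_j^*y|$ is comparable to the corresponding defect.

Every even-numbered key except the last is orthogonal to $f$. Therefore

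$$
b=-2^{-m-4}(y^*\kappa_J)(\kappa_J^*f),
$$

and $|b|\asymp\gamma$. Also $|a|\le\|Q_1\cdots Q_Jy\|$. In this reversed product, the keys for $P_{\rm gain}$ and $P_{\rm out}$ act first and third. The first bound of Lemma 4.3 gives $1-|a|\gtrsim\ell_-$.

Conversely, given a run, start with zero counters, load $n_0,n_1,\dots$ alternately into the two banks, and finally return both banks to zero. This takes $O(\tau_+)$ edges and has $\mathbf t=0$. The second bound of Lemma 4.3 gives $|1-a|\lesssim\ell_+$. ∎

### 4.2 From edges to rank-one tokens

Let $d=2\dim\mathcal H$ and identify $\mathbb C^d=\mathcal H\oplus\mathcal H$. For $x\in\mathcal H$ write $x^\pm=(x,\pm x)/\sqrt2$, and let $\mathcal H^+=\{x^+:x\in\mathcal H\}$.

We first describe *raw* tokens. Each has $\beta=1$ and a unit key. Unless stated otherwise, it has $\Lambda=I$ and $v=0$.

- A *check block* consists of $d/2$ tokens with keys $c_1^-,\dots,c_{d/2}^-$, where $(c_j)$ is the Fourier basis of $\mathcal H$. It projects orthogonally onto $\mathcal H^+$.
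- A *rotation token* has $\Lambda=U(\mathbf n)\oplus U(\mathbf n)$ and key $c_1^-$. It sends $x^+$ to $(U(\mathbf n)x)^+$.
- A *filter token* has key $(\kappa^++\omega c_1^-)/\sqrt2$. Here $\omega$ is a root of unity chosen so that no entry of the key vanishes. Followed by a check block, it sends $x^+$ to $((I-\frac12\kappa\kappa^*)x)^+$.
- A *reset block* consists of $d-1$ *reset tokens*. Their keys $k$ form an orthonormal basis of $(y^+)^\perp$, and their values satisfy $\bar v=k^*f^+$. The block acts as $x\mapsto y^+(y^+)^*x+f^+$.

We choose the reset keys as follows. For $\mu=0$, take $e_\bullet^-$ together with the $d-2$ standard basis vectors orthogonal to $e_\bullet^\pm$, and mix them by the Fourier matrix of order $d-1$. For $\mu>0$, also apply the plane rotation taking $e_\bullet^+$ to $y^+$. For small $\mu$, no raw key has a zero entry.

Replace each edge of the control graph by a directed path, called its *arc*. With $K=d^2+1$, the arc of a rotation or filter consists of the corresponding token followed by $K$ check blocks. The arc of the reset consists of $K$ reset blocks.

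The vocabulary $\Sigma$ is the edge set of this subdivided graph. In particular, different copies of a block use different tokens. A word *contains* a block if that block occurs in it as a contiguous factor.

To enforce order, assign a diagonal unitary $G_p$ to each vertex $p$ of the subdivided graph. If token $\sigma$ goes from $p=\operatorname{src}\sigma$ to $q=\operatorname{tgt}\sigma$ and has raw map $F^0_\sigma$, its actual map is

$$
F_\sigma=G_q\circ F^0_\sigma\circ G_p^{-1}.
$$

This has the form (1), with gate $G_q\Lambda G_p^{-1}$, key $G_qk$ and the same value.

Up to unitaries at its two ends, a word $\sigma_1\sigma_2\cdots$ therefore acts by its raw maps, with the matrix $G_{\operatorname{src}\sigma_{t+1}}^{-1}G_{\operatorname{tgt}\sigma_t}$ inserted at the junction after token $t$. The junction is *broken* if these two vertices differ. At an unbroken junction the matrix is $I$.

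Let $[p]$ be the integer basis vector indexed by the vertex $p$. Define the *frames* of the word by

$$
\varphi_1=0,\qquad \varphi_{t+1}=\varphi_t+[\operatorname{tgt}\sigma_t]-[\operatorname{src}\sigma_{t+1}].
$$

The junction matrices before token $t$ multiply to $G^{\varphi_t}:=\prod_pG_p^{\varphi_t(p)}$. The frame is constant along each occurrence of a block. Put $L=2d|\Sigma|+1$.

**Lemma 4.5 (Choice of phases).** There are $\mu,c_0>0$ and diagonal unitaries $G_p$ with the following properties.

- **(G1)** For every raw key $k$, all vertices $p\ne q$ and all $\mathbf n$,
$$|k^*G_q^{-1}G_p(U(\mathbf n)y)^+|\ge c_0 .$$
- **(G2)** If $|w|=2L+1$ and $\|A_w\|=1$, then $w$ has fewer than $d$ distinct frames, and all occurrences of blocks in $w$ have the same frame.

*Proof.* At $\mu=0$, every raw key is orthogonal to $e_\bullet^+$. Its two entries indexed by $e_\bullet$ are therefore $(t,-t)$ with $t\ne0$. Choose the $G_p$ so that the ratio of their two entries indexed by $e_\bullet$ is different for different $p$. Then $k^*G_q^{-1}G_pe_\bullet^+\ne0$ whenever $p\ne q$.

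We have $\|U(\mathbf n)y-e_\bullet\|=\|y-e_\bullet\|$, which tends to $0$ with $\mu$. Hence we can fix a small rational $\mu>0$ for which (G1) holds on a nonempty open set of choices of $(G_p)$.

For $1\le i\le d$, let $z_i$ be the tuple of $i$-th diagonal entries of the $G_p$. Suppose $\|A_wx\|=\|x\|$ with $x\ne0$. Then every projection along $w$ fixes the vector it receives. Thus

$$
k_t^*G^{\varphi_t}W_tx=0\qquad\text{for all }t,
\tag{3}
$$

where $k_t$ is the raw key and $W_t$ is the product of the raw gates up to token $t$.

Suppose positions $t_1,\dots,t_d$ have distinct frames. The corresponding equations (3) have a matrix of the form $(c_{ji}z_i^{\varphi_{t_j}})$, with every $c_{ji}\ne0$. Different permutations contribute different monomials to its determinant. The determinant is therefore a nonzero Laurent polynomial. Wherever it does not vanish, (3) forces $x=0$.

A block with frame $\varphi$ forces $G^\varphi x\in\mathcal H^+$, because $W_t$ preserves $\mathcal H^+$. Suppose blocks occur with frames $\varphi\ne\varphi'$. They force $x=0$ provided that $z_i^{\varphi-\varphi'}\ne z_{i+d/2}^{\varphi-\varphi'}$ for all $i\le d/2$.

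So (G2) holds outside the zero sets of finitely many nonzero Laurent polynomials. These sets are closed and nowhere dense in the torus. We can therefore satisfy (G1) and (G2) together, and can do so with roots of unity. ∎

### 4.3 Writes cannot be separated from resets

Only reset tokens have nonzero values. The next lemma shows that using one far from a complete reset block shrinks the whole state.

**Lemma 4.6 (Reset or contract).** There is $\rho<1$ with the following property. If a word $w$ of length $2L+1$ has a reset token in the middle and contains no reset block, then $\|A_w\|\le\rho$.

*Proof.* There are finitely many such words, so it suffices to exclude $\|A_w\|=1$. Assume this equality, so that (G2) applies.

*A factor of $w$ that uses every token of an arc contains a block of that arc.* At a broken junction from $p$ to $q$, the frame changes by $[p]-[q]$. Each pair of frames thus accounts for at most two such vertices. Mark these vertices, along with the initial and final vertices of the factor. At most $(d-1)(d-2)+2<K$ vertices are marked, so some block of the arc has no marked interior vertex. Any occurrence of one of its tokens extends in both directions to the whole block.

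*Every factor of length $L$ contains a block.* For the factor from position $i$ to position $j$, let

$$
\partial=\sum_{t=i}^j\big([\operatorname{tgt}\sigma_t]-[\operatorname{src}\sigma_t]\big)
=\varphi_j-\varphi_i+[\operatorname{tgt}\sigma_j]-[\operatorname{src}\sigma_i].
\tag{4}
$$

There are fewer than $d$ frames, and they are connected by steps of $\ell^1$-norm $2$. Hence $\|\partial\|_1\le2d$. At an interior vertex of an arc, $\partial$ is the difference between the numbers of occurrences of the two adjacent tokens. So the counts along an arc differ by at most $2d$. A factor of length $L$ uses some token more than $2d$ times, and hence uses every token of that token's arc.

*Conclusion.* There is a block on each side of the middle token. Both are check blocks, and they have the same frame. For the factor from the start of the first to the end of the second, (4) vanishes at every interior vertex of the reset arc. All reset tokens therefore occur equally often in this factor. One of them occurs, so they all do. By the first claim, $w$ contains a reset block, which is a contradiction. ∎

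### 4.4 Proof of Theorem 4.2

**Part (b).** Take the tour given by Lemma 4.4. Read the reset arc, and then read $N$ copies of the subdivided tour, each followed by the reset arc. No junction is broken. By (2), the final amplitude is

$$
R=b(1+a+\dots+a^{N-1}).
$$

For large $C$ we have $N|1-a|\le1/2$. Then $|1-a^j|\le1/2$ for all $j<N$, and so $|R|\ge N|b|/2$.

**Part (a).** Take any word of length at most $T$. Occurrences of reset blocks cannot overlap, so they cut the word into *gaps*, possibly empty, that contain no reset block. We count the junctions at the ends of a gap as part of it. In raw coordinates, a gap acts as $x\mapsto Ax+c$.

*Step 1: the offset $c$ is bounded.* Each reset token writes a vector of norm at most $1$. Suppose it is followed in its gap by $j$ further reset tokens. Then it is followed in the gap by at least $\lfloor j/(2L+1)\rfloor$ disjoint windows of the kind in Lemma 4.6. Summing the damped writes gives

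$$
\|c\|\le(2L+1)/(1-\rho).
$$

This controls the first and last gaps, and it settles words with no reset block.

After each reset block, the raw state has the form $Ry^++f^+$. A gap $w$ between two blocks changes $R$ to $aR+b$, where

$$
a=(y^+)^*Ay^+,\qquad b=(y^+)^*(Af^++c),\qquad |b|\lesssim1 .
$$

We will prove

$$
|b|\lesssim H\big(1-|a|+|w|/T\big).
\tag{5}
$$

*Step 2: gaps with no broken junction.* Such a gap is either empty, with $b=0$, or a subdivided tour. For a tour, (5) follows from Lemma 4.4 and the hypothesis of (a).

*Step 3: a broken junction causes loss.* Suppose $M$ filter tokens of the gap precede its first broken junction. Follow the vector $y^+$ under the linear parts, up to and including the first token after that junction. That token may belong to the next reset block.

Before this last token, only the following projections can move the vector: the $M$ filter tokens, the first check block after each of them, and fewer than $d$ reset tokens. Delete the other projections and move all unitaries to the left. At most $d(M+1)$ projections remain. By (G1), the last key has inner product at least $c_0$ in modulus with $y^+$.

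The norm cannot increase afterwards, and it equals $|a|$ at the end of the next reset block. Lemma 4.3 gives

$$
1-|a|\gtrsim\frac1{M+1}.
\tag{6}
$$

We can also run the adjoint maps backwards from the right end of the gap, through the previous reset block. The adjoint of a junction matrix is again covered by (G1). If $M'$ tokens of the gap follow its last broken junction, the same lemma gives

$$
1-|a|\gtrsim\frac1{M'+1}.
\tag{7}
$$

*Step 4: broken gaps with no reset token.* Here $c=0$. Before the first broken junction, the vector $f^+$ passes through at least $\lfloor M/2\rfloor$ complete filters with key $f$. Each of them halves it. By (6),

$$
|b|\le2^{-\lfloor M/2\rfloor}\lesssim1-|a|.
$$

*Step 5: broken gaps with a reset token.* If this token has $L$ tokens of the gap on each side, Lemma 4.6 gives $|a|\le\rho$. Otherwise it lies within $L$ tokens of an end of the gap. It is not part of an occurrence of its block, so the gap has a broken junction within $d$ tokens of it. Then (6) or (7) applies, with $M$ or $M'$ at most $L+d$. In all cases $1-|a|\gtrsim1\gtrsim|b|$.

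*Step 6: summation.* We have proved (5), say with constant $C'$. Let $R_j$ be the amplitude after the $j$-th reset block, and let $w_j$ be the gap that follows it. Induction gives

$$
|R_j|\le|R_1|+C'H\Big(1+\sum_{i<j}|w_i|/T\Big)\le|R_1|+2C'H .
$$

Together with Step 1, this proves (a).

**Remaining claims.** Some reset token has a nonzero value, so $g(1)>0$. The sizes are $d=2(2D+1)^{2r}+4$ and $|\Sigma|=O(rd^3)$.

For an algebraic program, search over rational $\mu$ and roots of unity until (G2) holds and

$$
|k^*G_q^{-1}G_pe_\bullet^+|>\|y-e_\bullet\|
$$

for all raw keys $k$ and all $p\ne q$. The last condition implies (G1). These are finitely many decidable conditions, and the proof of Lemma 4.5 shows that the search terminates. ∎

## 5 Growth Laws of Tied SFDA

**Theorem 5.1 (Characterization of growth).** Let $\varepsilon>0$, and let $h:\mathbb N\to(0,\infty)$ satisfy $h(T)=O(T^{1/2-\varepsilon})$. The following are equivalent.

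1. Some head has $g\asymp h$.
2. There is a nondecreasing subadditive function $h'$ with $h\asymp h'$.

The width and vocabulary size of the head can be bounded by a polynomial in $1/\varepsilon$, independently of $h$.

**Corollary 5.2 (Power laws).** Some head has $g(T)\asymp T^a$ if and only if $0\le a<1/2$.

The corollary follows from Theorems 5.1 and 3.1. Theorem 5.1 also gives growth such as $\log\log T$ or $T^{1/\pi}\log T$.

*Proof of Theorem 5.1.* Section 2.1 shows that the first condition implies the second. For the converse, assume that $h$ is nondecreasing and subadditive, with $h(1)=1$. Then

$$
h(T')\le\lceil T'/T\rceil h(T)\le(1+T'/T)\,h(T).
\tag{8}
$$

**Encoding $h$ in one real number.** Choose an integer $q\ge1$ with $B:=96q\ge4/\varepsilon$. Put

$$
T_m=2^{(2B+12)m},\qquad \ell_m=2^{-2Bm},\qquad
\bar u_m=c\,\big(2^{-(B-1)m}h(T_m)\big)^{1/B}.
$$

Since $(1/2-\varepsilon)(2B+12)\le B-1$, we can choose $c>0$ so that every $\bar u_m\le1$. Monotonicity and (8) give $\bar u_{m+1}/\bar u_m\in[1/2,4]$.

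Let $\lambda_0=1/2$, $\lambda_1=4$ and $u_0^\circ=\bar u_0$. Recursively set $\chi_m=1$ if $4u_m^\circ\le\bar u_{m+1}$, and $\chi_m=0$ otherwise. Then put $u_{m+1}^\circ=\lambda_{\chi_m}u_m^\circ$. In both cases, induction gives

$$
\bar u_m/8\le u_m^\circ\le\bar u_m .
$$

Define $z_m^\circ=\sum_{j\ge0}2\chi_{m+j}3^{-j-1}\in[0,1]$. Then $z_{m+1}^\circ=3z_m^\circ-2\chi_m$.

**The program.** Use six registers $(s,z,u,\zeta,p,p')$. The register $s$ holds a scale, $z$ holds the unread digits, and $u$ follows $u_m^\circ$. The other three force a run to take a prescribed time. Let

$$
\begin{aligned}
E_{\rm in}&=(s-1)^2+(z-z_0^\circ)^2+(u-u_0^\circ)^2,\\
E_\chi&=(s'-s/2)^2+(z'-3z+2\chi)^2+(u'-\lambda_\chi u)^2\qquad(\chi=0,1),\\
Z&=\zeta-s^{24}p-s^{36}p',
\end{aligned}
$$

where $s',z',u'$ denote the values at the next step. Set

$$
P_{\rm in}=E_{\rm in}^{8q},\qquad
P_{\rm step}=(E_0E_1)^{8q},\qquad
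P_{\rm out}=s^B+Z^{2q},\qquad
P_{\rm gain}=(su)^B .
$$

Take $\theta=2\pi\sqrt2$. We use two standard consequences of the bounded partial quotients of $\sqrt2$.

- **(D1)** $\cos^2(n\theta/2)\gtrsim(1+|n|)^{-2}$. Indeed, $2n\sqrt2$ is at distance $\gtrsim1/|n|$ from $\mathbb Z$ when $n\ne0$.
- **(D2)** Every arc of length $\delta$ in $\mathbb R/2\pi\mathbb Z$ contains some $n\theta$ with $0\le n\lesssim1/\delta$.

**Upper bound.** For an arbitrary run, define its error by

$$
\eta=\max\Big\{E_{\rm in}(x_0)^{1/2},\ \max_{1\le i\le m}\min_\chi E_\chi(x_{i-1},x_i)^{1/2},\ |Z(x_m)|^{1/8}\Big\}.
$$

The two $z$-residuals differ by $2$, so $\max(E_0,E_1)\ge1$. Thus $E_0E_1\ge\min(E_0,E_1)$. Also, errors in $s$ are halved at each step. It follows that

$$
\eta^{32q}\le(m+1)\ell_-,
\qquad
|s_m-2^{-m}|\le2\eta .
\tag{9}
$$

Call the run *accurate* if $\eta\le\frac14u_0^\circ8^{-m}$. If it is not accurate, then $s_m\le\min(1,2^{-m}+2\eta)\lesssim\eta^{1/3}$. By (9),

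$$
\gamma\le2^{-m}s_m^{96q}\lesssim2^{-m}\eta^{32q}\le\ell_- .
$$

Now suppose the run is accurate. We claim that the minimizing digit at each step $i\to i+1$ is $\chi_i$, and that

$$
|z_i-z_i^\circ|\le\tfrac12(3^{i+1}-1)\eta<1\qquad(0\le i\le m).
$$

The bound holds at $i=0$, and a step with the correct digit preserves it. A step with the wrong digit would give

$$
|z_{i+1}-z_{i+1}^\circ|\ge2-\tfrac12(3^{i+2}-1)\eta>1,
$$

which is impossible in $[0,1]$. This proves the claim. Consequently,

$$
|u_m-u_m^\circ|\le\tfrac43\,4^m\eta\le\tfrac13\,2^{-m}u_0^\circ\le\tfrac13u_m^\circ .
$$

So $u_m\asymp\bar u_m$ and $s_m\asymp2^{-m}$. Hence

$$
\gamma\asymp\ell_mh(T_m),\qquad \ell_-\ge s_m^{2B}\gtrsim\ell_m .
\tag{10}
$$

Moreover, $\zeta_m\le2s_m^{24}+\eta^8\lesssim2^{-24m}$. By (D1), $\tau_-\gtrsim2^{12m}=\ell_mT_m$. Using (8), we get for every $T$

$$
\gamma\lesssim h(T)\,(\ell_m+\ell_mT_m/T)\lesssim h(T)\,(\ell_-+\tau_-/T).
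$$

This bound also covers inaccurate runs, since $h\ge1$. Theorem 4.2(a) gives $g\lesssim h$.

**Lower bound.** Let $m$ be large. By (D2), we can choose $(s_i,z_i,u_i)$ within $2^{-7m}$ of $(2^{-i},z_i^\circ,u_i^\circ)$ for all $i\le m$, using counters of size $O(2^{7m})$. For $i<m$, set the other three counters to zero.

At the last step write $s=s_m$, and choose in turn

$$
\zeta\in[s^{24}/2,\ s^{24}],\qquad
p\in[\zeta/s^{24}-s^{12},\ \zeta/s^{24}],\qquad
\Big|p'-\frac{\zeta/s^{24}-p}{s^{12}}\Big|\le s^{12}.
$$

Each condition holds on an arc of angles of length $\gtrsim s^{12}$. For $\zeta$, this is because it suffices for a cosine to lie in $[s^{12}/\sqrt2,s^{12}]$. So counters of size $O(2^{12m})$ suffice, and $|Z|\le s^{48}$.

This run has $\eta\lesssim2^{-6m}$, so it is accurate and (10) applies. Its defects satisfy $\delta_i\lesssim2^{-112qm}$ and $\delta_{\rm out},\delta_{\rm gain}\lesssim2^{-96qm}$. Hence $\ell_+\lesssim\ell_m$. Its time is $\tau_+\lesssim2^{12m}$.

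Theorem 4.2(b), with $N\asymp1/\ell_m$, gives $g(C'T_m)\gtrsim h(T_m)$ for a constant $C'$. The ratio $T_{m+1}/T_m$ is constant, so monotonicity and (8) give $g(T)\gtrsim h(T)$ for all large $T$. Small $T$ are covered by $g(1)>0$.

Finally, $r=6$ and the degrees are $O(q)$, which gives the size bound. ∎

## 6 Stability Is Undecidable

One could hope to replace a general growth bound by a test of whether a particular head is bounded. No such test exists.

**Theorem 6.1 (Complexity of boundedness).** Given a head with algebraic $\Lambda_\sigma,\beta_\sigma,k_\sigma,v_\sigma$, deciding whether $g$ is bounded is $\Sigma^0_2$-complete. This holds even when every $\Lambda_\sigma$ is unitary and $\beta_\sigma=\|k_\sigma\|=1$. In particular, neither the bounded heads nor the unbounded heads are recursively enumerable.

*Proof.* Boundedness says that there is an integer $C$ with $\|S_w\|^2\le C$ for all $w$. So the problem is in $\Sigma^0_2$.

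For hardness, consider deterministic counter machines with instructions $0,\dots,J$, where $J\ge1$. An instruction either increments a counter, or tests a counter and decrements it if it is positive. Each outcome specifies the next instruction. The machine starts at instruction $0$ with zero counters and runs forever.

It is $\Sigma_2^0$-hard to decide whether instruction $J$ is reached only finitely often. Indeed, counter machines simulate Turing machines (Minsky, 1967), and finiteness of a recursively enumerable set is $\Sigma^0_2$-complete (Soare, 1987).

**The program.** A register $z$ stores instruction $j$ as $j/J$. Each counter has a register $u$, which stores the value $n$ as $2^{-n}$. One more register $s$ starts at $1$.

Each outcome of each instruction is a *branch*, described by affine equations:

- $z=j/J$, $z'=j'/J$ and $s'=s/2$;
- $u'=u$ for each unaffected counter;
- for the affected counter, $u'=u/2$ on an increment, $u'=2u$ on a decrement, and both $u=1$ and $u'=1$ on a zero outcome.

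Let $E_1,\dots,E_Q$ be the sums of squared residuals of the branches. Let $E_{\rm in}$ be the squared distance to the initial configuration. Set

$$
P_{\rm in}=E_{\rm in}^Q,\qquad P_{\rm step}=E_1\cdots E_Q,\qquad P_{\rm out}=1-z,\qquad P_{\rm gain}=s^{4Q}.
$$

Take $e^{i\theta}=(3+4i)/5$. This is not a root of unity, so the values $X(n)$ are dense in the unit cube. Compute the head of Theorem 4.2.

**Instruction $J$ is reached infinitely often.** Suppose it is reached after $m$ steps. By density, there are runs with $\delta_{\rm gain}$ arbitrarily close to $2^{-4Qm}$ and all other defects arbitrarily small. As $m$ grows, $\ell_+\to0$ and $\gamma/\ell_+\asymp2^{(4Q-1)m}\to\infty$. By Theorem 4.2(b), $g$ is unbounded.

**Instruction $J$ is never reached after step $m_0$.** For an arbitrary run, let

$$
\eta^2=\max\Big\{E_{\rm in}(x_0),\ \max_i\min_jE_j(x_{i-1},x_i)\Big\}.
$$

Then $\eta^{4Q}\le(m+1)\ell_-$ and $|s_m-2^{-m}|\le2\eta$. If $\eta>2^{-m}/(16J)$, then $s_m\lesssim\eta$, and so $\gamma\lesssim2^{-m}\eta^{4Q}\le\ell_-$.

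Otherwise, we claim that the minimizing branches are those of the true computation, and that every register at step $i$ is within $(2^{i+1}-1)\eta\le1/(8J)$ of its true value. This holds initially, and the correct branch preserves it. The bound also excludes each wrong branch:

- A branch of another instruction would need $z$ within $\eta$ of a different multiple of $1/J$.
- Decrementing a zero counter would give $u'\ge2\cdot\frac78-\frac1{16}>1$.
- A zero outcome on a positive counter would need $u\ge\frac{15}{16}$, whereas $u\le\frac58$.

This proves the claim. If the true instruction after $m$ steps is not $J$, then $\delta_{\rm out}\ge7/(8J)$. If it is $J$, then $m\le m_0$ and $\delta_{\rm gain}\ge2^{-4Q(m_0+1)}$. Either way, $\ell_-\gtrsim1\ge\gamma$.

So every run has $\gamma\lesssim\ell_-$. By Theorem 4.2(a), $g$ is bounded. ∎

## 7 Related Work

**Delta memory with rotations.** Zhang (2026) introduced SFDA and the stability bound improved here. Siems et al. (2026) obtain rotations from signed gates and reflections, and study state tracking. Wang (2026) studies amplification under query-driven erasure, where a transition can be expansive. All transitions in the present paper are nonexpansive, so growth comes only from accumulated writes. The bound $V\sqrt T$ is the familiar energy inequality for least-mean-squares filters; see Hassibi, Sayed and Kailath (1996).

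**Products of projections.** Building on Aharoni, Duchet and Wajnryb (1984), Meshulam (1996) proved that relaxed projections onto finitely many affine subspaces have bounded orbits. Bauschke and Tung (2025) extend this to polyhedra. Theorem 3.1(3) is essentially Meshulam's theorem, and Appendix A borrows his idea of induction on dimension. Theorem 6.1 shows that adding commuting rotations turns this automatic property into an undecidable one.

**Marginal instability.** Sublinear growth from a small gain balanced against a smaller loss appears in Guglielmi and Zennaro (2001), for infinite matrix families. Protasov and Jungers (2015) obtain exponent $1/3$ with one rotation and one projection. After transposition and an affine change of coordinates, their pair is the head in Proposition 3.2.

Varney and Morris (2022) obtain $T^{1/3}$ at every length, and exponents in $[1/3,1/2)$ along subsequences. They ask whether every real exponent occurs for some finite matrix family. Colbrook and Stepaniants (2026) present a resolution for unrestricted matrices. Theorem 5.1 prescribes a whole growth function rather than an exponent, and it does so within the recurrence (1).

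**Undecidability and analog computation.** Blondel and Tsitsiklis (2000) proved that boundedness of products of unrestricted matrices is undecidable. We know of no earlier such result for rotations and orthogonal projections, or for a delta-rule layer. Storing a counter in an irrational rotation is an idea of Ambainis and Watrous (2002). Storing an infinite digit sequence in one Cantor-coded weight follows Siegelmann and Sontag (1994).

## 8 Limitations and Open Problems

**The range just below $\sqrt T$.** Theorem 5.1 does not cover functions such as $\sqrt{T/\log T}$. Proposition 3.2 exceeds them infinitely often, but we do not know which of them can be matched at every length.

**Undamped channels and exact arithmetic.** The constructions use $\alpha=\mathbf 1$, exact parameters and worst-case inputs. They limit what a general stability theorem can say. They do not show that trained or rounded models behave this way.

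**Large widths.** We have not optimized the sizes of the heads. The growth laws available at a given small width remain open, as does the decidability of boundedness at small width.

## Appendix A: Additional Proofs

### A.1 Proof of Theorem 3.1

**Energy.** Let $x'=x+\beta k(\bar v-\xi)$, where $\xi=k^*x$. Since $\beta\|k\|^2\le1$,

$$
\|x'\|^2\le\|x\|^2+2\beta\operatorname{Re}\big(\bar\xi(\bar v-\xi)\big)+\beta|\bar v-\xi|^2
=\|x\|^2+\beta(|v|^2-|\xi|^2).
$$

The gate does not increase the norm. So each token adds at most $V^2$ to the squared norm, and $g(T)\le V\sqrt T$.

**Removing the phases.** The real gate is the product of the matrices $I-(1-\alpha_j)e_je_j^*$. Move all phase matrices to the left and discard identity factors. Then $F_w$ is a unitary composed with steps

$$
x\mapsto x+\beta\kappa(c-\kappa^*x),\qquad \|\kappa\|=1,\quad \beta\in[\beta_0,1],
$$

where $\beta_0>0$ depends only on the head. Call these vectors $\kappa$ the *directions* of $w$, and let $E_w$ be their span. The directions contributed by a factor of $w$ are that factor's own directions, multiplied by a common unitary.

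Let $s(L)\in(0,1]$ be the least nonzero distance from a direction of a word of length at most $L$ to the span of the earlier directions of that word. Take $s(L)=1$ if there are no directions.

**Contraction.** Consider a sequence of steps whose directions span a space $E$ of dimension $r$. Suppose each direction either lies in the span of the earlier ones, or is at distance at least $s$ from it. We claim that the linear part lowers the squared norm of every unit vector $x\in E$ by at least $(\beta_0s^2/9)^r$.

Use induction on $r$. Let $\kappa$ be the first direction that completes the span, and let $E'$ be the span of the earlier ones. Write $x=x_1+x_2$ with $x_1\in E'$ and $x_2\perp E'$. If $\|x_1\|\ge s/3$, apply the induction hypothesis to $x_1$.

Otherwise $\|x_2\|\ge2/3$, and $|\kappa^*x_2|\ge2s/3$ because $E\ominus E'$ is a line. The vector reaching $\kappa$ is $x_2+x_1'$ with $\|x_1'\|<s/3$. That step alone therefore loses at least $\beta_0s^2/9$. This proves the claim.

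**Recursion.** Put $\lambda(L)=(\beta_0s(L)^2/9)^d$. Let $\Phi_r(T)$ be the supremum of $\|F_w(x)\|^2-\|x\|^2$ over all $x$ and all words with $|w|\le T$ and $\dim E_w\le r$. Then $\Phi_0=0$ and $g^2\le\Phi_d$.

Cut such a word into pieces of at most $L$ tokens. After the phases are removed, only the component $z$ of the state in $E_w$ changes. A piece whose directions span $E_w$ gives

$$
\|z'\|\le(1-\lambda(L)/2)\|z\|+V\sqrt L\le\max\{\|z\|,\ 2V\sqrt L/\lambda(L)\}.
$$

Any other piece adds at most $\Phi_{r-1}(L)$ to $\|z\|^2$. Hence

$$
\Phi_r(T)\le\frac{4V^2L}{\lambda(L)^2}+\lceil T/L\rceil\,\Phi_{r-1}(L).
\tag{11}
$$

**Part 1.** By (11), $\limsup_T\Phi_r(T)/T\le\Phi_{r-1}(L)/L$ for every $L$. Induction on $r$ gives $\Phi_d(T)=o(T)$.

**Part 2.** We use Nazarov's inequality (1993). There is an absolute constant $C$ such that, for distinct integers $m_j$ and any set $E\subset\mathbb R/2\pi\mathbb Z$ of positive measure,

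$$
\sum_{j=1}^n|c_j|\le(C/|E|)^{n-1}\sup_{t\in E}\Big|\sum_{j=1}^nc_je^{im_jt}\Big| .
$$

Each squared distance in the definition of $s(L)$ is at least a nonzero Gram determinant of at most $d$ directions. Each direction has the form $\prod_\sigma\operatorname{diag}(e^{-in_\sigma\theta_\sigma})\kappa$, with $0\le n_\sigma\le L$ and $\kappa$ in a fixed finite list. So only polynomially many determinants in $L$ arise, as functions of the phases.

Each determinant is a trigonometric polynomial with a bounded number of terms, and its coefficients lie in a fixed finite set. Suppose it is not identically zero. Restrict it to circles in an integer direction that separates its frequencies. Nazarov's inequality and Fubini's theorem show that it is at most $\delta$ only on a set of measure $O(\delta^c)$, for a fixed $c>0$.

By Borel–Cantelli, almost all phases satisfy $s(L)\gtrsim L^{-C_1}$ for a constant $C_1$. The first term of (11) is then $O(L^{C_2})$ for some $C_2\ge1$. Take $L=\lceil T^{1/(2C_2)}\rceil$. Induction on $r$ gives $\Phi_r(T)=O(T^{1-\varepsilon_r})$ with $\varepsilon_r>0$.

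**Part 3.** Rational phases produce only finitely many directions. Hence $\lambda:=\inf_L\lambda(L)>0$. Suppose inductively that $\Phi_{r-1}\le M$ at all lengths.

Cut $w$ greedily into shortest pieces whose directions span $E_w$, followed by a remainder of smaller span. Removing the last token of a piece lowers the dimension of its span. So the offset of each piece has squared norm at most $M+V^2$. The argument for (11) now gives

$$
\Phi_r\le4(M+V^2)/\lambda^2+M
$$

at all lengths. ∎

### A.2 Proof of Proposition 3.2

We use the pair of Protasov and Jungers (2015) and vary its angle. Let $y=(1,1)/\sqrt2$ and $f=(1,-1)/\sqrt2$. The first token has $\Lambda=\operatorname{diag}(e^{i\theta},e^{-i\theta})$ and $\beta=0$. The second has $\Lambda=I$, $\beta=1$, $k=f$ and $v=1$.

Suppose $n\ge1$ and $n\theta\equiv\phi\pmod{2\pi}$ with $0<\phi\le1$. Then $n$ rotations followed by a write send $Ry+f$ to $(R\cos\phi+i\sin\phi)y+f$.

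After one initial write, repeat this $N=\lfloor\phi^{-2}\rfloor$ times. Since $\cos^j\phi\ge1/2$ for $j<N$, we reach $|R|\ge1/(8\phi)$. The length is $T=1+(n+1)N\le3n/\phi^2$. Hence

$$
g(T)/\sqrt T\ge1/(14\sqrt n).
$$

Fix $T_0$. The set of angles $\theta$ for which $g(T)>\omega(T)\sqrt T$ for some $T\ge T_0$ is open. For each $n\ge1$ and each integer $j$, it contains $(2\pi j+\phi)/n$ for all sufficiently small $\phi>0$. So it is also dense. By Baire's theorem, some angle lies in all of these sets. ∎
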